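# Exact Rates of Unitarily Invariant Regularizers for Learning Koopman Operators on Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how the choice of regularizer affects the accuracy of a learned Koopman operator. We consider stochastic systems on the $d$-dimensional torus whose Koopman operator is bounded, but possibly non-compact, on the Sobolev space of order $s$. The data are $n$ independent transitions from uniformly drawn states, and accuracy is measured by the excess risk. Suppose that $\alpha=2s/d$ exceeds $(1+\sqrt5)/2$. For every unitarily invariant norm, we show that the worst-case risk of optimally tuned regularized least squares has exact order $M^{1-\alpha}$, where $M^{\alpha^2-1}\varphi(M)^2\asymp n^\alpha$ and $\varphi(M)$ is the norm of a rank-$M$ orthogonal projection. Consequently, such a norm attains the minimax rate if and only if it is equivalent to the operator norm. For the Frobenius and nuclear norms, the exact rates hold for all $\alpha>1$, and a rank constraint does not improve them. For the operator norm, we also prove an oracle inequality that covers kernels with polynomially decaying widths, convex side information, and a single stationary trajectory with a spectral gap.

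## I. Introduction

The Koopman operator describes a nonlinear system through its linear action on observables. It is usually estimated by least squares, either on a finite dictionary [2] or on a reproducing kernel Hilbert space (RKHS) [3]. The latter problem is the same as estimating a conditional mean embedding [4]. Khosravi [1] posed the learning problem over all bounded operators and proved a representer theorem for regularizers that do not increase under compression; see also [5]. This theorem makes the operator norm, the Frobenius norm, the nuclear norm and rank constraints available through finite-dimensional programs. It leaves open which of them should be used.

The standing assumption in [1] is that the Koopman operator maps the space of observables into itself. On an RKHS, this makes the operator bounded, but not necessarily compact [7]. For example, smooth diffeomorphisms act invertibly on Sobolev spaces (cf. [6]), and noise that enters only some of the coordinates does not restore compactness.

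The available theory of the excess risk rests instead on Hilbert–Schmidt conditions [3], [8], [9]. For a Sobolev kernel with eigenvalues of order $j^{-\alpha}$, the results of [8] give ridge regression the rate $n^{-\alpha/(\alpha+1)}$ when the operator is Hilbert–Schmidt, and $n^{-(\alpha-1)/\alpha+o(1)}$ when it is only bounded. The bounds of [10], [11] concern a weaker error, measured in an operator norm. The closest works are [12] and [13], which construct optimal multilevel estimators for weighted Hilbert–Schmidt classes and for operator-norm losses, respectively. They do not compare regularizing norms, and we know of no earlier result that gives the rate of a general norm.

Motivated by this gap, we compute that rate. The setting is a Sobolev space on the torus, independent transitions from uniformly drawn states, and the worst case over Markov systems with a given bound on the Koopman operator. For $\alpha>(1+\sqrt5)/2$, Theorem 4 gives matching upper and lower bounds for every unitarily invariant norm. These are exactly the norms that satisfy the compression condition of [1] for all finite-dimensional subspaces. The rate depends only on the values of the norm on orthogonal projections, and it is minimax only for norms equivalent to the operator norm. For the other norms, the lower bound holds simultaneously for all regularization weights, rank constraints and orthonormal dictionaries.

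The reason is that an accurate estimate may need many singular values of order one. A norm that charges for their number must then be given a large budget, and least squares spends part of it on fitting the noise in a single observable.

We first treat the operator norm, for which an upper bound holds under weaker assumptions on the kernel and the data. We then prove the general theorem and discuss cases of interest.

## II. Notation and Preliminaries

Let $\mathcal H$ be a separable real RKHS on $\mathcal X$, with measurable kernel $k$ and sections $k_x=k(x,\cdot)$. We write $\mathcal L(\mathcal H)$ for the bounded operators, $\Pi_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$, and $(v\otimes u)w=v\langle u,w\rangle$. The singular values of $S$ are $s_1(S)\ge s_2(S)\ge\dots$, its Schatten norms are $\|S\|_p$, and $\|S\|_\infty=\|S\|$ is the operator norm. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between lines.

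A norm $\mathcal R$ on finite-rank operators is *unitarily invariant* if it depends only on the singular values. Its *fundamental function* $\varphi(m)$ is its value on an orthogonal projection of rank $m$, and we normalize $\varphi(1)=1$. The function $\varphi$ is nondecreasing and subadditive, and [14]
$$
\mathcal R(ASB)\le\|A\|\mathcal R(S)\|B\|,\qquad \varphi(m)s_m(S)\le\mathcal R(S)\le\varphi(\operatorname{rank}S)\|S\|. \tag{1}
$$
In particular, $\mathcal R$ is equivalent to the operator norm if and only if $\varphi$ is bounded.

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the Sobolev norm is $\|g\|_{H^s}^2=\sum_{\omega\in\mathbb Z^d}\langle\omega\rangle^{2s}|\hat g(\omega)|^2$, where $\langle\omega\rangle=(1+|2\pi\omega|^2)^{1/2}$. For $\alpha=2s/d>1$, this is the RKHS of a periodic Matérn kernel. Let $e_1=1,e_2,\dots$ be the real Fourier basis of $L^2$, ordered by frequency. Then $\sigma_j:=\|e_j\|_{H^s}^{-2}\asymp j^{-\alpha}$, and the functions $u_j=\sqrt{\sigma_j}\,e_j$ form an orthonormal basis of $H^s$. Finally, $\alpha_\star:=(1+\sqrt5)/2$.

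## III. Dynamical Systems and the Learning Problem

Consider a Markov system on $\mathcal X$ with transition kernel $\pi$. This includes deterministic maps and maps driven by independent noise. Its Koopman operator is
$$(Kg)(x)=\int g(y)\,\pi(x,dy).$$
We denote by $\mathcal M_R$ the class of systems for which $K\in\mathcal L(\mathcal H)$ and $\|K\|\le R$.

The data are pairs $(x_i,y_i)$, $i=1,\dots,n$, each with law $\mu(dx)\pi(x,dy)$. We write $\mathsf E$ for the mean under this law, $\mathsf E_n$ for the average over the data, and $\mathbb E$ for expectation with respect to the data. Given an orthonormal basis $\{g_l\}$ of observables, the empirical loss and the error of $S\in\mathcal L(\mathcal H)$ are
$$
\mathcal E(S)=\frac1n\sum_{i=1}^n\sum_l\big(g_l(y_i)-(Sg_l)(x_i)\big)^2=\mathsf E_n\|k_y-S^*k_x\|^2,
$$
$$
\operatorname{err}(S)=\sum_l\|Sg_l-Kg_l\|_{L^2(\mu)}^2=\int\sup_{\|g\|\le1}|(Sg)(x)-(Kg)(x)|^2\,\mu(dx).
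$$
Since $\mathbb E\,\mathcal E(S)-\operatorname{err}(S)$ does not depend on $S$, the error is the excess risk.

Let $\Sigma=\mathsf E\,k_x\otimes k_x$ and $\hat\Sigma=\mathsf E_n\,k_x\otimes k_x$. For operators, put
$$\|D\|_\mu^2=\mathsf E\|Dk_x\|^2=\operatorname{tr}(D\Sigma D^*),\qquad \langle D,D'\rangle_n=\mathsf E_n\langle Dk_x,D'k_x\rangle .$$
For functions, put $\langle g,h\rangle_n=\mathsf E_n\,g(x)h(x)$. In both cases $\|\cdot\|_n$ is the associated seminorm. If $K\in\mathcal L(\mathcal H)$, then $\operatorname{err}(S)=\|S^*-K^*\|_\mu^2$.

Let $\mathcal V=\operatorname{span}\{k_{x_i}\}$ and $\mathcal G=\operatorname{span}\{k_{y_i}\}$. Replacing $S$ by $\Pi_{\mathcal V}S\Pi_{\mathcal G}$ increases neither $\mathcal E$ nor $\mathcal R$. Hence, as in [1], minimizing $\mathcal E$ subject to $\mathcal R(S)\le\rho$ reduces to the convex program
$$
\min_B\ \|V^{1/2}B-Y\|_2^2\quad\text{s.t.}\quad\mathcal R(B)\le\rho ,
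$$
where $V=[k(x_i,x_j)]$ and $Y=[g_l(y_i)]$ for an orthonormal basis of $\mathcal G$. Our lower bound applies to the following larger family of estimates.

**Definition 1.** An operator $\hat K\in\mathcal L(\mathcal H)$ with range in $\mathcal V$ is an *$\mathcal R$-regularized estimate* if $\mathcal E(\hat K)\le\mathcal E(S)$ for every $S$ with $\ker S\supseteq\ker\hat K$ and $\mathcal R(S)\le\mathcal R(\hat K)$.

This includes the solutions given by the representer theorem when $\mathcal R$ is a penalty with any weight or a constraint with any radius. One may also add a rank constraint, or use only a finite orthonormal dictionary of observables. Kernel ridge regression and reduced rank regression [3] are examples with $\mathcal R=\|\cdot\|_2$.

**Remark 1.** The compression condition of [1] is $\mathcal R(\Pi_{\mathcal Z}S\Pi_{\mathcal G})\le\mathcal R(S)$. When $\dim\mathcal H=\infty$, a norm satisfies it for all finite-dimensional $\mathcal Z,\mathcal G$ exactly when it is unitarily invariant. One direction is (1), and the other follows from the rotation argument of [15]. Indeed, let $W$ map $\mathcal U=\operatorname{ran}S$ isometrically into $\mathcal U^\perp$. Projecting successively onto $(\cos t\,I+\sin t\,W)\mathcal U$, for $t=j\pi/(2m)$ and $j=1,\dots,m$, turns $S$ into $\cos^m(\pi/(2m))WS$. Letting $m\to\infty$ gives $\mathcal R(WS)\le\mathcal R(S)$. Every isometry on $\mathcal U$ is a product of two such maps, and the same argument applies on the right.

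## IV. Learning with Operator Norm Regularization

We begin with two assumptions that allow general kernels and dependent data.

**Assumption 1.** There are $\alpha>1$, $\kappa>0$ and subspaces $E_m\subset\mathcal H$ with $\dim E_m<m$ such that $\operatorname{dist}(k_x,E_m)^2\le\kappa^2m^{1-\alpha}$ for all $x\in\mathcal X$ and $m\in\mathbb N$.

**Assumption 2.** There is $N\ge1$ such that $\mathbb E\big((\mathsf E_n-\mathsf E)h\big)^2\le\mathsf Eh^2/N$ for every square-integrable $h(x,y)$.

Assumption 1 holds for $H^s(\mathbb T^d)$ with $E_m=\operatorname{span}\{u_j:j<m\}$. Assumption 2 holds with $N=n$ for independent pairs. For a stationary trajectory, suppose that $K$ has norm $\varrho<1$ on the mean-zero functions in $L^2(\mu)$. The covariance at lag $j\ge1$ is then at most $\varrho^{j-1}\mathsf Eh^2$, so one can take $N=(1-\varrho)n/3$ once this is at least one. By summing over coordinates, Assumption 2 extends to Hilbert-valued $h$.

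For $z\in\{x,y\}$, define $\Gamma_z(D)=(\mathsf E_n-\mathsf E)\langle k_z,Dk_x\rangle$. For $q\in[2,\infty]$, let
$$
\Lambda_q=\sum_{\ell=0}^{L}2^{-\ell(\alpha^2-\alpha-1+2/q)/(\alpha+1)},\qquad L=\lceil\log_2N\rceil .
$$
The next lemma assigns a different input resolution to each scale of observables. This idea underlies the estimators of [12], [13]; here it is used only in the analysis.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and fix $q\in[2,\infty]$ and a real $m\ge1$. There are random variables $a_z,b_z\ge0$ such that, for all $D$ with $\|D\|_q<\infty$,*
$$|\Gamma_z(D)|\le a_z\|D\|_\mu+b_z\|D\|_q,$$
*and*
$$\mathbb Ea_z^2\le2\kappa^2\Lambda_q\frac mN,\qquad \mathbb Eb_z\le2\kappa^2\Lambda_q\sqrt{\frac{m^{1-\alpha}}N}.$$

*Proof.* Let $F_\ell=E_1+E_2+E_4+\dots+E_{2^\ell}$, so that $F_0=\{0\}$. For $\ell<L$, let $Q_\ell$ project onto $F_{\ell+1}\ominus F_\ell$, and let $Q_L$ project onto $F_L^\perp$. Then $\sum_\ell Q_\ell=I$ and $\|Q_\ell k_z\|^2\le\kappa^22^{\ell(1-\alpha)}$. Moreover, $\operatorname{rank}Q_\ell<2^{\ell+2}$ for $\ell<L$.

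Put $m_\ell=m\,2^{\ell(\alpha-2/q)/(\alpha+1)}$. Let $P_\ell$ project onto the leading $\lceil m_\ell\rceil$ eigenvectors of $\Sigma$ with positive eigenvalues, or onto all of them if there are fewer. By the Ky Fan principle and Assumption 1,
$$\mathsf E\|(I-P_\ell)k_x\|^2\le\kappa^2m_\ell^{1-\alpha}.$$
Also, $\mathsf E\|\Sigma^{-1/2}P_\ell k_x\|^2\le2m_\ell$. Define
$$
A_\ell=(\mathsf E_n-\mathsf E)\big[Q_\ell k_z\otimes\Sigma^{-1/2}P_\ell k_x\big],\qquad B_\ell=(\mathsf E_n-\mathsf E)\big[Q_\ell k_z\otimes(I-P_\ell)k_x\big].
$$
Then
$$\Gamma_z(D)=\sum_\ell\operatorname{tr}(A_\ell^*Q_\ell D\Sigma^{1/2})+\sum_\ell\operatorname{tr}(B_\ell^*D).$$
Since $\sum_\ell\|Q_\ell D\Sigma^{1/2}\|_2^2=\|D\|_\mu^2$, the first claim holds with $a_z^2=\sum_\ell\|A_\ell\|_2^2$ and $b_z=\sum_\ell\|B_\ell\|_{q'}$, where $1/q+1/q'=1$.

Assumption 2 gives
$$
\mathbb E\|A_\ell\|_2^2\le2\kappa^22^{\ell(1-\alpha)}\frac{m_\ell}N,\qquad \mathbb E\|B_\ell\|_2\le\beta_\ell:=\frac{\kappa^2(2^\ell m_\ell)^{(1-\alpha)/2}}{\sqrt N}.
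$$
We also have $\mathbb E\|B_\ell\|_1\le2\cdot2^{\ell/2}\beta_\ell$. For $\ell<L$, this follows from the rank bound. For $\ell=L$, the triangle inequality gives $\mathbb E\|B_L\|_1\le2\sqrt N\beta_L$, and $N\le2^L$. Now $\|B\|_{q'}\le\|B\|_1^{1-2/q}\|B\|_2^{2/q}$ and Hölder's inequality yield
$$\mathbb E\|B_\ell\|_{q'}\le2\cdot2^{\ell(1/2-1/q)}\beta_\ell .$$
Substituting $m_\ell$ and summing over $\ell$ gives both moment bounds. ∎

Define $r_N=\Lambda_\infty N^{-\alpha/(\alpha+1)}$. Then
$$
r_N\asymp\begin{cases}N^{-\alpha/(\alpha+1)},&\alpha>\alpha_\star,\\ N^{1-\alpha}\log(2N),&\alpha=\alpha_\star,\\ N^{1-\alpha},&\alpha<\alpha_\star.\end{cases}
$$
The following theorem allows any convex side information and does not require $K$ to preserve $\mathcal H$. Its proof uses a negative quadratic term as in [16].

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\mathcal C\subseteq\mathcal L(\mathcal H)$ be convex, and let $\hat K$ be any measurable minimizer of $\mathcal E(S)+\lambda\|S\|^2$ over $\mathcal C$.*

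*(i) If $\lambda=0$ and $\|S\|\le R$ on $\mathcal C$, then*
$$\mathbb E\operatorname{err}(\hat K)\le\inf_{S\in\mathcal C}\operatorname{err}(S)+16\kappa^2(1+2R^2)\,r_N .$$

*(ii) If $\delta\in(0,1)$ and $\lambda\ge24\kappa^2r_N/\delta$, then, with probability at least $1-\delta$,*
$$\operatorname{err}(\hat K)\le\inf_{S\in\mathcal C}\Big[\operatorname{err}(S)+\tfrac23\lambda\,(1+2\|S\|^2)\Big].$$

*Proof.* Fix $S\in\mathcal C$, and put $D=\hat K^*-S^*$, $t=\|\hat K\|$ and $u=\|S\|$. As $\mathcal E$ is quadratic and the penalty is convex, optimality gives
$$\mathcal E(\hat K)-\mathcal E(S)+\|D\|_n^2\le\lambda(u^2-t^2).$$
The left-hand side equals $2\mathsf E_n\langle\hat K^*k_x-k_y,Dk_x\rangle$. With $\mathsf E$ in place of $\mathsf E_n$, this expression equals $\operatorname{err}(\hat K)-\operatorname{err}(S)+\|D\|_\mu^2$. Therefore,
$$
\operatorname{err}(\hat K)-\operatorname{err}(S)+\lambda(t^2-u^2)\le2\Gamma_y(D)-2\Gamma_x(\hat KD)-\|D\|_\mu^2 .
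$$
Apply Lemma 1 with $q=\infty$ and $m=N^{1/(\alpha+1)}$. The right-hand side is at most
$$
(a_y+ta_x)^2+2(b_y+tb_x)(t+u)\le W(2+3t^2+u^2),
$$
where $W=a_x^2+a_y^2+b_x+b_y$ satisfies $\mathbb EW\le8\kappa^2r_N$. Part (i) follows by taking expectations. For part (ii), Markov's inequality gives $W\le\lambda/3$ with probability at least $1-\delta$. ∎

To compare regularizers, we now fix a setting.

**Assumption 3.** $\mathcal H=H^s(\mathbb T^d)$ with $\alpha=2s/d>1$, the pairs $(x_i,y_i)$ are independent, and $\mu$ is uniform.

Under this assumption, $\Sigma u_j=\sigma_ju_j$. The following benchmark is obtained by the standard method of Assouad.

**Theorem 3.** *Let Assumption 3 hold. There is $c>0$ such that, for all large $n$ and every estimator $\hat K$, some system in $\mathcal M_1$ satisfies*
$$\mathbb P\big(\operatorname{err}(\hat K)\ge c\max\{n^{-\alpha/(\alpha+1)},n^{1-\alpha}\}\big)\ge1/7 .$$

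*Proof.* See Appendix A. ∎

Thus, under Assumption 3, least squares over $\|S\|\le R$ attains the minimax rate on $\mathcal M_R$ for every $R\ge1$, up to a logarithmic factor when $\alpha=\alpha_\star$.

## V. Learning with a General Unitarily Invariant Norm

Let $\mathcal R$ be a unitarily invariant norm with fundamental function $\varphi$.

**Assumption 4.** There is $q\in[2,\infty]$ such that $\|\cdot\|_q\le\mathcal R$ and $\alpha^2-\alpha-1+2/q>0$.

If $\alpha>\alpha_\star$, this holds for every $\mathcal R$, with $q=\infty$. For the Frobenius and nuclear norms it holds for every $\alpha>1$, with $q=2$.

Define
$$
M_n=\max\{M\in\mathbb N:\ M^{\alpha^2-1}\varphi(M)^2\le n^\alpha\},\qquad \epsilon_n=M_n^{1-\alpha}.
$$
Since $\varphi(M+1)\le2\varphi(M)$, we have
$$
\varphi(M_n)\asymp\sqrt{\epsilon_n}\,(n\epsilon_n)^{\alpha/2},\quad\text{that is,}\quad \epsilon_n\asymp n^{-\frac\alpha{\alpha+1}}\varphi(M_n)^{\frac2{\alpha+1}}. \tag{2}
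$$
From $1\le\varphi(M)\le M$ we also get $M_n\ge n^c$ and $n^{-\alpha/(\alpha+1)}\le\epsilon_n\le n^{-c}$ for large $n$. The next theorem is our main result.

**Theorem 4.** *Let Assumptions 3 and 4 hold, and fix $R\ge1$ and $\delta\in(0,1)$. There are $c,C>0$ such that the following hold for all sufficiently large $n$.*

*(i) For every system in $\mathcal M_R$, with probability at least $1-\delta$, every minimizer $\hat K$ of $\mathcal E(S)$ subject to $\mathcal R(S)\le R\varphi(M_n)$ satisfies $\operatorname{err}(\hat K)\le C\epsilon_n$.*

*(ii) If $\varphi$ is unbounded, there is a system in $\mathcal M_1$, depending on $n$, for which, with probability at least $1-\delta$, every $\mathcal R$-regularized estimate satisfies $\operatorname{err}(\hat K)\ge c\epsilon_n$.*

If $\varphi$ is bounded, then $\epsilon_n\asymp n^{-\alpha/(\alpha+1)}$, and Theorem 3 supplies the matching lower bound. Part (ii) holds for all estimates on one event, so it applies even when the tuning uses knowledge of the true system.

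Both parts of the proof use a bounded number of random events. We choose the constants so that their failure probabilities sum to at most $\delta$, and we work on their intersection. Two kinds of events are common to both parts.

First, let $\xi_i=k_{y_i}-K^*k_{x_i}$ and
$$\Xi(D)=\frac1n\sum_i\langle\xi_i,Dk_{x_i}\rangle=\Gamma_y(D)-\Gamma_x(KD).$$
By Assumption 4, $\Lambda_q$ is bounded in $n$. For any deterministic $m\ge1$, Lemma 1 and Markov's inequality thus give an event on which
$$
|\Xi(D)|\le C\sqrt{m/n}\,\big(\|D\|_\mu+m^{-\alpha/2}\mathcal R(D)\big) \tag{3}
$$
for all finite-rank $D$. The constant does not depend on $m$.

Second, put $\gamma=(\log^2n/n)^\alpha$. By Lemma 7 in Appendix B, with probability tending to one,
$$
\big|\,\|g\|_n^2-\|g\|_{L^2}^2\big|\le\tfrac12\big(\|g\|_{L^2}^2+\gamma\|g\|^2\big)\qquad\text{for all }g\in\mathcal H. \tag{4}
$$

### A. Proof of the Upper Bound

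Write $M=M_n$, and let $T_M=K^*\Pi_{\operatorname{span}\{u_1,\dots,u_M\}}$. By (1), $T_M^*$ is feasible. Moreover, $\|T_M-K^*\|_\mu^2\le R^2\sum_{j>M}\sigma_j\le C\epsilon_n$, and Markov's inequality gives the same bound for $\|T_M-K^*\|_n^2$.

Put $D=\hat K^*-T_M$, so that $\mathcal R(D)\le2R\varphi(M)$. The inequality $\mathcal E(\hat K)\le\mathcal E(T_M^*)$ reads
$$\|\hat K^*-K^*\|_n^2\le\|T_M-K^*\|_n^2+2\Xi(D).$$
Using (3) with $m=n\epsilon_n$, and then (2), we obtain
$$
\|D\|_n^2\le C\epsilon_n+C\sqrt{\epsilon_n}\,\|D\|_\mu . \tag{5}
$$

By (4), $\Sigma-2\hat\Sigma\preceq\gamma I$, and clearly $\Sigma-2\hat\Sigma\preceq\Sigma$. The $j$th positive eigenvalue of $\Sigma-2\hat\Sigma$ is therefore at most $\min\{\gamma,\sigma_j\}$. Von Neumann's trace inequality gives
$$
\|D\|_\mu^2-2\|D\|_n^2\le\sum_js_j(D)^2\min\{\gamma,\sigma_j\}\le\gamma M^{1-2/q}\|D\|_q^2+s_M(D)^2\sum_{j>M}\sigma_j .
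$$
Since $s_M(D)\le2R$ by (1), the last term is at most $C\epsilon_n$. By the definition of $M_n$, the preceding term is at most
$$C(\log n)^{2\alpha}M^{2-\alpha^2-2/q}=C(\log n)^{2\alpha}M^{-(\alpha^2-\alpha-1+2/q)}\epsilon_n=o(\epsilon_n).$$
Together with (5), this yields $\|D\|_\mu^2\le C\epsilon_n$, and part (i) follows from the triangle inequality. ∎

### B. Proof of the Lower Bound

We construct a system for which accuracy forces $\mathcal R(\hat K)$ to be large, while accuracy and optimality together force it to be small. The construction has a small fixed parameter $\theta$. No constant below depends on $\theta$, although the threshold on $n$ may.

*Step 1: The system.* Let $J=\lceil M_n^{1/d}\rceil$ and $\mathbf j=(J,0,\dots,0)$. Let $F\ge0$ be the Fejér kernel with $\hat F(\omega)=\prod_{a=1}^d(1-|\omega_a|/J)_+$. For a large integer $A$, put $\theta=c_0A^{-s}$ and
$$
p(x,y)=1-\theta+\theta F(x-y)\big[1+\cos\big(2\pi\,\mathbf j\cdot(Ax-2y)\big)\big].
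$$
Since $\hat F(\pm2\mathbf j)=0$, this is a transition density, and $p\ge1/2$ for large $A$. Write $K=K_0+K_1$, where $K_1$ comes from the cosine term.

- The operator $K_0$ fixes constants and multiplies each frequency $\omega\ne0$ by $\theta\hat F(\omega)$.
- The operator $K_1$ sends the frequency $\pm2\mathbf j+\omega$ to $\pm A\mathbf j+\omega$ with factor $\theta\hat F(\omega)/2$, for $|\omega|_\infty<J$. It annihilates all other frequencies.

The singular values of $K_1$ on $\mathcal H$ are thus comparable to $\theta A^s\hat F(\omega)=c_0\hat F(\omega)$. Fix $c_0$, depending only on $d$ and $s$, so that $\|K_1\|\le1$. The operators $K_0$ and $K_1$ act on orthogonal subspaces and have orthogonal ranges, so $\|K\|=1$. Furthermore,
$$
\mathcal R(K_0)\le1+2^d\theta\varphi(J^d),\qquad \|K_1^*\|_\mu^2\le\epsilon:=C_0\theta^2J^{d-2s}\asymp\theta^2\epsilon_n . \tag{6}
$$
By Markov's inequality, we may assume $\|K_1^*\|_n^2\le C\epsilon$.

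Suppose that an $\mathcal R$-regularized estimate satisfies $\operatorname{err}(\hat K)\le c_1\epsilon$, where $c_1\le1$ is fixed in the next step. Put $T=\hat K^*$, $D=T-K^*$ and $\rho=\mathcal R(T)$. We derive a contradiction.

*Step 2: The norm of the estimate is large.* Let $Q$ project onto the frequencies $\pm A\mathbf j+\omega$ with $|\omega|_\infty\le J/2$. There are at least $2J^d$ of them, and $\hat F(\omega)\ge2^{-d}$ for each. Hence $s_{2J^d}(K^*Q)\ge2c_2$ for a constant $c_2>0$.

Since $\Sigma\succeq c(AJ)^{-2s}Q$, we have
$$\|DQ\|_2^2\le C\theta^{-2}J^{2s}\|D\|_\mu^2\le Cc_1J^d .$$
For small $c_1$, this gives $s_{J^d}(DQ)\le c_2$. Weyl's inequality then gives $s_{J^d}(T)\ge c_2$. By (1) and (6),
$$
\rho\ge c_2\varphi(J^d)\ge c_2\varphi(M_n),\qquad \mathcal R(K_0)\le\rho/2 . \tag{7}
$$
The last inequality holds for small $\theta$ and large $n$ because $\varphi$ is unbounded. In particular, $\rho\ge2$.

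Let $P$ project onto the range of $T$, and let $v=u_2$. We have $K^*v=\theta(1-1/J)v$ and $\|Dv\|^2\le\epsilon/\sigma_2$. Since $(I-P)T=0$,
$$
\|v-Pv\|\le C\sqrt\epsilon/\theta=o(1). \tag{8}
$$

*Step 3: Functions correlated with the noise.* Let $\zeta_i=\langle v,\xi_i\rangle=v(y_i)-(Kv)(x_i)$. Given $x_1,\dots,x_n$, these variables are independent, bounded and centered. Their variances are at least $\sigma_2/2$ because $p\ge1/2$. Put $c_3=\sigma_2/8$ and $\xi[h]=n^{-1}\sum_ih(x_i)\xi_i$. For each of the three scales
$$m_1=n,\qquad m_2=\lceil n\sqrt\epsilon\rceil,\qquad m_3=\lceil64n\epsilon/c_3^2\rceil,$$
we construct $h\in\mathcal H$, not depending on $\hat K$, such that
$$
\|h\|\le Cm^{\alpha/2},\qquad\langle v,\xi[h]\rangle\ge c_3\sqrt{m/n},\qquad\|\xi[h]\|\le C\sqrt{m/n}. \tag{9}
$$

For $m\in\{m_2,m_3\}$, let $Z_j=n^{-1}\sum_i\zeta_ie_j(x_i)$ for $j\le m$, and take $h=\sum_{j\le m}Z_je_j/|Z|$. Then $\|h\|\le\sigma_m^{-1/2}$ and $\langle v,\xi[h]\rangle=|Z|$. With $H(x,x')=\sum_{j\le m}e_j(x)e_j(x')$, we have
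$$|Z|^2=n^{-2}\sum_{i,i'}\zeta_i\zeta_{i'}H(x_i,x_{i'}).$$
The diagonal part has mean at least $\sigma_2m/(2n)$ and variance at most $Cm^2/n^3$. The off-diagonal part has mean zero and variance at most $Cm/n^2$. As $m\to\infty$, Chebyshev's inequality gives the second bound in (9). The third follows from Markov's inequality, since $\|\xi[h]\|^2\le\sum_{j\le m}\|\xi[e_j]\|^2$ and this sum has mean at most $Cm/n$. Finally, $\gamma m^\alpha\to0$, so (4) gives $\|h\|_n\le2$.

For $m=m_1$, let $r=c_4n^{-1/d}$, and let $\mathcal I$ be the set of indices $i$ for which $x_i$ is farther than $2r$ from all other sample points. The expected number of remaining indices is at most $Cc_4^dn$. For small $c_4$, we may therefore assume $|\mathcal I|\ge n/2$. Fix a smooth function $\chi$ supported in the unit ball with $\chi(0)=1$, and take
$$h=\sum_{i\in\mathcal I}\zeta_i\,\chi\big((\cdot-x_i)/r\big).$$
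The supports are disjoint, so interpolation between integer orders gives $\|h\|\le Cr^{-s}\le Cn^{\alpha/2}$. Chebyshev's inequality gives $\langle v,\xi[h]\rangle=n^{-1}\sum_{i\in\mathcal I}\zeta_i^2\ge c_3$, and clearly $\|\xi[h]\|\le C$. This proves (9).

This last function has one further property. By Lemma 8, for each $i\in\mathcal I$ there is $\psi_i$, depending only on $x_1,\dots,x_n$, such that $\|\psi_i\|_{L^2}^2\le Cn$ and $g(x_i)=\langle g,\psi_i\rangle_{L^2}$ for $g\in\mathcal V$. Conditional independence gives $\mathbb E\|n^{-1}\sum_{i\in\mathcal I}\zeta_i\psi_i\|_{L^2}^2\le C$. For this $h$, we may thus assume
$$
|\langle g,h\rangle_n|\le C\|g\|_{L^2}\qquad\text{for all }g\in\mathcal V. \tag{10}
$$

*Step 4: The optimality condition.* Let $w=D^*Pv$, so that $\|w\|_{L^2}^2\le\epsilon$ and $\|w\|\le2\rho$. We claim that, at each of the three scales,
$$
|\langle w,h\rangle_n|\le\frac{c_3}2\sqrt{m/n}\quad\Longrightarrow\quad\rho\le Cm^{\alpha/2}\sqrt\epsilon . \tag{11}
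$$

Put $E=(Pv)\otimes h/\|h\|$ and $T'=PK_0^*+\frac\rho2E$. By (7), $\mathcal R(T')\le\rho$. The range of $T'$ lies in that of $T$. Hence the adjoint of every point on the segment from $T$ to $T'$ is a competitor in Definition 1. Differentiating the loss at $T$ gives
$$\Xi(T'-T)\le\langle D,T'-T\rangle_n .$$
With $D'=P(T-K_0^*)=PD+PK_1^*$, this becomes
$$
\frac\rho{2\|h\|}\Big(\langle Pv,\xi[h]\rangle-\langle w,h\rangle_n\Big)\le\Xi(D')-\langle D,D'\rangle_n . \tag{12}
$$

By (8), (9) and the hypothesis of (11), the left-hand side is at least $c\rho m^{-\alpha/2}\sqrt{m/n}$. On the right-hand side,
$$-\langle D,D'\rangle_n=-\|PD\|_n^2-\langle PD,PK_1^*\rangle_n\le\tfrac14\|K_1^*\|_n^2\le C\epsilon .$$
Also, $\|D'\|_\mu\le2\sqrt\epsilon$ and $\mathcal R(D')\le3\rho/2$. Apply (3) at scale $Bm$, where $B\ge1$ is a constant, and divide (12) by $\sqrt{m/n}$. Since $m\ge n\epsilon$, we obtain
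$$c\rho m^{-\alpha/2}\le C\sqrt{B\epsilon}+CB^{(1-\alpha)/2}\rho m^{-\alpha/2}.$$
Here $c$ and $C$ do not depend on $B$. For large $B$, the last term is absorbed by the left-hand side, which proves (11).

*Step 5: Passing through the three scales.* Since $\hat KPv\in\mathcal V$, we have $w-\Pi_{\mathcal V}w=-(I-\Pi_{\mathcal V})KPv$. This function has $\mathcal H$-norm at most one and vanishes at the sample points. By (4), its $L^2$ norm is at most $\sqrt\gamma$. At scale $m_1$, (10) therefore gives
$$|\langle w,h\rangle_n|=|\langle\Pi_{\mathcal V}w,h\rangle_n|\le C(\sqrt\epsilon+\sqrt\gamma)=o(1).$$
By (11), $\rho\le Cn^{\alpha/2}\sqrt\epsilon$.

Inserting this in (4) gives $\|w\|_n^2\le C\epsilon(\log n)^{2\alpha}=o(m_2/n)$. Hence (11) applies at scale $m_2$, and
$$\gamma\rho^2\le C\epsilon^{1+\alpha/2}(\log n)^{2\alpha}=o(\epsilon).$$

Using (4) again, we get $\|w\|_n\le2\sqrt\epsilon$. At scale $m_3$, it follows that $|\langle w,h\rangle_n|\le4\sqrt\epsilon\le\frac{c_3}2\sqrt{m_3/n}$. By (11), (6) and (2),
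$$\rho\le C(n\epsilon)^{\alpha/2}\sqrt\epsilon\le C\theta^{\alpha+1}\varphi(M_n).$$
For small $\theta$, this contradicts (7). None of the events used depends on $\hat K$. Thus every $\mathcal R$-regularized estimate has error greater than $c_1\epsilon\asymp\theta^2\epsilon_n$, and part (ii) follows. ∎

**Remark 2.** Step 4 follows the general principle that the error of least squares reflects how much noise its constraint set can fit [17]. The first scale excludes estimates that fit the noise and still predict well. For scalar kernel interpolation, this possibility was excluded in [18], [19].

## VI. Cases of Interest and Examples

We first identify the optimal regularizers.

**Corollary 5.** *Let Assumption 3 hold with $\alpha>\alpha_\star$, and let $R\ge1$. For a unitarily invariant norm $\mathcal R$, some choice of $\mathcal R$-regularized estimates attains the minimax rate $n^{-\alpha/(\alpha+1)}$ in probability, uniformly over $\mathcal M_R$, if and only if $\mathcal R$ is equivalent to the operator norm.*

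*Proof.* Assumption 4 holds with $q=\infty$. By (2) and $M_n\to\infty$, the sequence $\epsilon_nn^{\alpha/(\alpha+1)}$ is bounded when $\varphi$ is bounded and tends to infinity otherwise. The claim follows from Theorems 3 and 4. ∎

**Corollary 6.** *Let Assumption 3 hold, let $R\ge1$, and let $p\in[1,\infty]$ satisfy $\alpha^2-\alpha-1+2/p>0$. In the sense of Theorems 3 and 4, the worst-case rate of optimally tuned Schatten-$p$ regularization on $\mathcal M_R$ is*
$$n^{-\alpha(\alpha-1)/(\alpha^2-1+2/p)}.$$

*Proof.* Here $\varphi(M)=M^{1/p}$, and Assumption 4 holds with $q=\max\{p,2\}$. ∎

**Example 1.** The three norms studied in [1] have the following rates.

| Regularizer | Exact rate | Range | Rate for $\alpha=2$ |
|---|---|---|---|
| Operator norm | $n^{-\alpha/(\alpha+1)}$ | $\alpha>\alpha_\star$ | $n^{-2/3}$ |
| Frobenius norm | $n^{-(\alpha-1)/\alpha}$ | $\alpha>1$ | $n^{-1/2}$ |
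| Nuclear norm | $n^{-\alpha(\alpha-1)/(\alpha^2+1)}$ | $\alpha>1$ | $n^{-2/5}$ |

For $1<\alpha\le\alpha_\star$, Theorem 2 shows that the operator norm is still polynomially faster than the other two. The Frobenius lower bound also applies to reduced rank regression. An estimate with range in $\mathcal V$ obtained from a rank constraint alone is $\mathcal R$-regularized for every $\mathcal R$, so its worst-case rate is no better than that of the nuclear norm. △

**Example 2.** Let $\alpha>\alpha_\star$. A Ky Fan norm $s_1+\dots+s_j$ with fixed $j$ attains the minimax rate. The norm $\sum_js_j/j$ has $\varphi(M)\asymp\log(1+M)$, so its exact rate is $n^{-\alpha/(\alpha+1)}(\log n)^{2/(\alpha+1)}$. △

**Remark 3.** The condition on $\alpha$ cannot be dropped. If $\alpha^2-\alpha-1+2/p<0$, the formula in Corollary 6 would be faster than $n^{1-\alpha}$, which Theorem 3 forbids. For $\alpha\le\alpha_\star$, we do not determine the rates of general norms outside Assumption 4, and we do not claim that the operator norm is the only optimal choice.

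## VII. Conclusion

In this paper, we compared the norms that admit a representer theorem by compression, for Koopman operators that are only known to be bounded. For Sobolev spaces on the torus with $2s/d>\alpha_\star$ and independent uniform sampling, we obtained the exact worst-case order of the excess risk for each of them. Only the norms equivalent to the operator norm attain the minimax rate, and neither a rank constraint nor an orthonormal dictionary removes the loss for the others. The upper bound for the operator norm also holds with convex side information and with dependent data satisfying Assumption 2.

## Appendix

### A. Proof of Theorem 3

We follow Assouad's method [20]. Consider transition densities $p_\tau=p_0+\sum_{\nu=1}^m\tau_\nu h_\nu$, with $\tau\in\{\pm1\}^m$, that satisfy the following conditions.

- Each $p_\tau$ defines a system in $\mathcal M_1$, and $p_\tau\ge p_0/2$.
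- Each $h_\nu$ satisfies $n\iint h_\nu^2/p_0\le1/16$.
- The maps $x\mapsto\int k_yh_\nu(x,y)\,dy$ are orthogonal in $L^2(\mu;\mathcal H)$, with common squared norm $\eta$.

When one sign is changed, the two data laws have Kullback–Leibler divergence at most $8n\iint h_\nu^2/p_0\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given an estimator, let $\hat\tau_\nu$ be the sign of the coefficient of $x\mapsto\hat K^*k_x-\int k_yp_0(x,y)\,dy$ along the $\nu$th map. For uniformly random $\tau$, each sign is wrong with probability at least $1/4$. Hence at least $m/8$ signs are wrong with probability at least $1/7$. In that case, Bessel's inequality gives $\operatorname{err}(\hat K)\ge m\eta/8$.

We give two such families, each with a small constant $\theta>0$. In both, the operator of $p_0$ is a Fourier multiplier that fixes constants and has norm at most $1/2$ on mean-zero functions. The perturbation annihilates constants and has mean-zero range. To obtain $\|K\|=1$, it thus suffices to bound the norm of the perturbation by $C\theta$.

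*First family.* Take $p_0=1$, $m=\lfloor n^{1/(\alpha+1)}\rfloor$ and $h_\nu=\theta n^{-1/2}e_{\nu+1}(x)e_2(y)$. Then $\sum_\nu|h_\nu|\le2\theta$ and $n\iint h_\nu^2=\theta^2$. The perturbation has norm at most $C\theta n^{-1/2}m^{(\alpha+1)/2}\le C\theta$. Since $\eta=\theta^2\sigma_2/n$, we get $m\eta\asymp n^{-\alpha/(\alpha+1)}$.

*Second family.* Let $J=\lceil n^{1/d}\rceil$ and $m=J^d$. Choose an integer $l\ge s/2$ and a nonzero function $\psi=\Delta^l\psi_0$, with $\psi_0\in C_c^\infty((0,1)^d)$ and $|\psi|\le1$. Let $\psi_1,\dots,\psi_m$ be the translates of $\psi(J\,\cdot)$ to the cubes of side $1/J$. Then
$$
\Big\|\sum_\nu t_\nu\psi_\nu\Big\|_{H^{\pm s}}\le CJ^{\pm s}m^{-1/2}|t| . \tag{13}
$$
Indeed, the corresponding bounds at orders $0$ and $\pm2l$ follow from disjointness of the supports and from $\psi=\Delta^l\psi_0$, and interpolation gives (13). Since $\|\psi_\nu\|_{L^2}^2\le\|\psi_\nu\|_{H^s}\|\psi_\nu\|_{H^{-s}}$, we also have $\|\psi_\nu\|_{H^{-s}}^2\asymp m^{-1-\alpha}$.

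Take
$$p_0=\tfrac12+2^{-d-1}m\,\mathbf 1\{|x-y|_\infty\le1/J\},\qquad h_\nu=\theta m\,\psi_\nu(x)\psi_\nu(y).$$
For small $\theta$, we have $p_\tau\ge p_0/2$ and $n\iint h_\nu^2/p_0\le C\theta^2n/m\le1/16$. By (13) and duality, the perturbation has norm at most $C\theta$. Orthogonality follows from the disjoint supports in $x$. Finally, $\eta\asymp m^{-\alpha}$, so $m\eta\asymp n^{1-\alpha}$. ∎

### B. Supporting Lemmas

**Lemma 7.** *Under Assumption 3, inequality (4) holds with probability tending to one.*

*Proof.* We use the following case of the operator Bernstein inequality with intrinsic dimension [21]. Let $z_i$ be i.i.d. vectors in a Hilbert space, with $\|z_i\|^2\le\nu$ and $\frac12\le\|\mathbb E\,z_1\otimes z_1\|\le1$. Then
$$\mathbb P\Big(\Big\|\frac1n\sum_iz_i\otimes z_i-\mathbb E\,z_1\otimes z_1\Big\|>\frac12\Big)\le C\nu e^{-cn/\nu}.$$
Take $z_i=(\Sigma+\gamma I)^{-1/2}k_{x_i}$. Then
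$$\|z_i\|^2\le2\sum_j\frac{\sigma_j}{\sigma_j+\gamma}\le C\gamma^{-1/\alpha}=\frac{Cn}{\log^2n},$$
so the probability above tends to zero. The complementary event is (4). ∎

**Lemma 8.** *Let $\mathcal H=H^s(\mathbb T^d)$ with $s>d/2$, and let $0<r\le1/4$. Suppose that $x_i$ is farther than $r$ from all other sample points. Then there is $\psi$ with $\|\psi\|_{L^2}\le Cr^{-d/2}$ such that $g(x_i)=\langle g,\psi\rangle_{L^2}$ for all $g\in\mathcal V$. The constant depends only on $d$ and $s$.*

*Proof.* By translation, assume $x_i=0$. We use the finite range decomposition of [22]. Let $\Theta\ge0$ be an even Schwartz function of the form $\Theta(t)=\int_{-1}^1\vartheta(u)\cos(ut)\,du$, normalized by $\int_0^\infty t^{2s-1}\Theta(t)\,dt=1$. Then
$$\hat k_0(\omega)=\langle\omega\rangle^{-2s}=\int_0^\infty t^{2s-1}\Theta(t\langle\omega\rangle)\,dt .$$
Define $b\in\mathcal H$ by restricting this integral to $0<t<r$. The operator $\cos(t\sqrt{1-\Delta})$ propagates supports at speed at most one, so $b$ is supported in the closed ball of radius $r$.

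Since $\sum_\omega\Theta(t\langle\omega\rangle)\le Ct^{-d}$ for $t\le1$, we have $0\le b(0)\le Cr^{2s-d}$. The rapid decay of $\Theta$ also gives
$$
\|k_0-b\|_{H^{2s}}^2=\sum_\omega\Big(\int_{r\langle\omega\rangle}^\infty t^{2s-1}\Theta(t)\,dt\Big)^2\le Cr^{-d}.
$$

Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. The function $b-b(0)\chi(\cdot/r)$ vanishes at every sample point, so it is orthogonal to $\mathcal V$ in $\mathcal H$. Hence, for $g\in\mathcal V$,
$$g(0)=\langle g,\,k_0-b+b(0)\chi(\cdot/r)\rangle=\langle g,\psi\rangle_{L^2},\qquad\psi:=(1-\Delta)^s\big(k_0-b+b(0)\chi(\cdot/r)\big).$$
As $\|\chi(\cdot/r)\|_{H^{2s}}\le Cr^{d/2-2s}$, we conclude that $\|\psi\|_{L^2}\le Cr^{-d/2}$. ∎
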